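# Sharp batch sizes for stochastic generalized Nash equilibrium seeking under partial-decision information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the batch size $M_k$ must grow in stochastic generalized Nash equilibrium seeking when the agents have partial-decision information and the equilibrium is not unique. Under full information, $\sum_k1/M_k<\infty$ suffices for almost sure convergence. We show that this rule fails for the four preconditioned forward-backward algorithms of Franci and Grammatico. For games with polyhedral constraints whose pseudogradient is strongly monotone up to a subspace, the exact rule is $\sum_kM_k^{-1/2}<\infty$. It becomes $\sum_kM_k^{-(1+\theta)/2}<\infty$ when the Jacobian is $\theta$-Hölder. We then prove that local dithering restores the full-information rule, with no additional samples or messages.

## 1 Introduction

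In a stochastic generalized Nash equilibrium problem (SGNEP), several agents minimize expected costs subject to shared constraints. Expectations are replaced by averages of $M_k$ samples at iteration $k$, and a growing batch allows for constant step sizes. If every agent observes the decisions that enter its cost, summability of $1/M_k$ gives almost sure (a.s.) convergence to an equilibrium, unique or not [2–4]. The customary choice is $M_k\sim k^{1+a}$ with any $a>0$.

Under partial-decision information, the agents estimate those decisions by communicating with their neighbors [5,6]. Franci and Grammatico [1] proposed four preconditioned forward-backward (pFB) algorithms for this setup: node-based and edge-based, for network and for aggregative games. They obtained convergence under the same batch rule. Their pseudogradient is strongly monotone, however, so the variational equilibrium is unique. Uniqueness is lost in common situations, for instance when several path flows induce the same link flows, or when only the total contribution of the agents matters.

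We therefore ask whether the full-information batch rule survives partial-decision information when there are many equilibria. It does not. Sampling noise keeps the estimates apart by about $M_k^{-1/2}$, and the spread differs among agents. A nonlinear pseudogradient turns unequal spreads into unequal biases. Along the equilibrium set there is no restoring force, so these biases accumulate.

Our contributions are the following.

- We prove convergence of the four algorithms for polyhedral games that are strongly monotone only up to a subspace, provided that $\sum_kM_k^{-(1+\theta)/2}<\infty$. Here $\theta\in[0,1]$ measures smoothness, and $\theta=0$ covers all Lipschitz pseudogradients (Theorem 1).
- We prove that this condition is necessary. For every nondecreasing batch sequence that violates it, there is one game on which all four algorithms a.s. fail to converge, on every connected graph and from every initial point (Theorem 2).
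- We show that, below the threshold, the graph can determine the limit, even with identical agents and piecewise quadratic costs (Theorem 3).
- We propose a dithered variant that converges whenever $\sum_k1/M_k<\infty$, with no additional smoothness (Theorem 4).

The stochastic partial-information results in [1,7,8] rely on strong monotonicity or on monotonicity properties of the extended operator. The deterministic fixed-step results in [9,10] also assume strong monotonicity. Iterative regularization handles multiple equilibria, but with vanishing steps [11]. To our knowledge, no batch threshold separating full from partial information was known.

Summability of the error norms is a classical sufficient condition for possibly biased errors [12]. Here it is necessary although the samples are unbiased. Noise-induced drift is known for smooth stochastic gradient methods, including distributed ones [13–15]. That drift is quadratic in the noise, hence summable under the usual batch rule.

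Our proofs borrow three ideas: error bounds for composite problems [16,17], the induction on faces behind oscillation inequalities for reflected processes [18,19], and smoothing by dither [20], which was used for stochastic variational inequalities in [21].

**Paper organization.** Sections 2 and 3 give the notation and the problem. Sections 4 and 5 state the results. Section 6 proves three fundamental lemmas, and Sections 7 and 8 prove the theorems. Section 9 works out an example, and Section 10 concludes.

## 2 Preliminaries and Notation

Norms are Euclidean, $\|z\|_H^2=\langle z,Hz\rangle$, and $\operatorname{avg}(x)=\frac1N\sum_ix_i$. The normal cone of $\Omega$ is $\mathrm N_\Omega$. Scalar functions act on vectors componentwise. Positive constants $C,\kappa$ may change from line to line and never depend on the iteration.

**Polyhedra.** We use Hoffman's bound [17]: for every matrix $H$ there is $C$ such that
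$$\operatorname{dist}(z,\{z':Hz'\le d\})\le C\|(Hz-d)_+\|$$
for all $z$ and all $d$ for which the set is nonempty.

**Graph theory.** For a connected undirected weighted graph, the Laplacian $L$ and the incidence matrix $V$ satisfy $L=V^\top V$ and $\ker L=\ker V=\operatorname{span}\mathbf 1$.

## 3 Stochastic generalized Nash equilibrium problems with multiple equilibria

### 3.1 Problem setup

There are $N\ge2$ agents. Agent $i$ chooses $x_i\in\Omega_i\subset\mathbb R^{n_i}$ to minimize $\mathbb E f_i(x,\xi_i)$, subject to $Ax\le b$. Here $x\in\mathbb R^n$, $A=[A_1,\dots,A_N]$ and $b=\sum_ib_i\in\mathbb R^m$. Each $f_i$ is convex and continuously differentiable in $x_i$, and gradient and expectation commute. The pseudogradient is $F(x)=\operatorname{col}(\mathbb E\nabla_{x_i}f_i(x,\xi_i))$.

**Assumption 1** (Constraints). The set $\Omega=\prod_i\Omega_i=\{x:Bx\le\beta\}$ is a polytope, and $Ax^\circ<b$ for some $x^\circ\in\Omega$.

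**Assumption 2** (Strong monotonicity up to a subspace). There are an orthogonal projector $\Pi$, a vector $q$ and $\eta,\ell>0$ such that, for all $x,x'\in\mathbb R^n$, we have $(I-\Pi)F(x)=q$ and
$$\langle F(x)-F(x'),x-x'\rangle\ge\eta\|\Pi(x-x')\|^2,\qquad \|F(x)-F(x')\|\le\ell\|\Pi(x-x')\|.$$

The case $\Pi=I$ is the monotonicity assumption of [1]. Assumption 2 holds for $F(x)=E^\top H(Ex)+h$ with any matrix $E$ and any strongly monotone Lipschitz map $H$. It implies cocoercivity, so the full-information result of [2] applies.

Let $\mathcal X=\{x\in\Omega:Ax\le b\}$. The variational equilibria (v-SGNEs) form the nonempty set
$$\mathcal X^*=\{x^*\in\mathcal X:\langle F(x^*),x-x^*\rangle\ge0\ \ \forall x\in\mathcal X\}.$$
Adding the inequalities of two equilibria shows that $\Pi x^*$ is constant on $\mathcal X^*$. Hence so is $F^*:=F(x^*)$.

**Definition 1.** Let $\theta\in[0,1]$. The map $F$ is *$\theta$-regular with constant $K$* if there is a matrix $J$ with $\|J\|\le\ell$ such that
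$$\|F(x^*+h)-F^*-Jh\|\le K\|h\|^{1+\theta}\qquad\forall h\in\mathbb R^n,\ x^*\in\mathcal X^*.$$

Under Assumption 2, $F$ is always $0$-regular, with $J=0$. It is $\theta$-regular if its Jacobian is $\theta$-Hölder.

**Assumption 3** (Graph connectivity). The communication graph is undirected and connected.

We collect decisions and estimates in a state $y$. In a network game, agent $i$ stores an estimate $\hat x_i$ of $x$, with $\hat x_{i,i}=x_i$. In an aggregative game, $f_i$ depends on $x$ through $(x_i,\operatorname{avg}(x))$, and agent $i$ estimates the average by $u_i=x_i+s_i$. The following linear maps let us treat both cases together.

| | Network game | Aggregative game |
|---|---|---|
| $y$ | $\operatorname{col}(\hat x_i)$ | $(x,s)$ with $\operatorname{avg}(s)=0$ |
| $Ry=x$ | $\operatorname{col}(\hat x_{i,i})$ | $x$ |
| $\iota x$ | $\mathbf 1\otimes x$ | $(x,\mathbf 1\otimes\operatorname{avg}(x)-x)$ |
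| $\mathcal Ly$ | $(L\otimes I)y$ | $((L\otimes I)u,(L\otimes I)u)$ |
| $P_iy$ | $\hat x_i$ | block $i$ is $x_i$; block $j\ne i$ is $x_j+\frac N{N-1}(u_i-\operatorname{avg}(x))$ |

In the aggregative case $P_iy$ has average $u_i$, so agent $i$ can evaluate its gradient at $P_iy$ from local data. In both cases,
$$RR^\top=R\iota=P_i\iota=I,\qquad \mathcal L\succeq0,\qquad\ker\mathcal L=\operatorname{range}\iota .$$
Let $S=I-R^\top R$ be the projector onto $\ker R$. Then $\mathcal L_0:=S\mathcal L|_{\ker R}$ is positive definite. The extended pseudogradient is $\mathbf F(y)=\operatorname{col}(F_i(P_iy))$.

### 3.2 Approximation scheme

Given deterministic batch sizes $M_k\ge1$, agent $i$ computes
$$\hat F_i^k=\frac1{M_k}\sum_{l=1}^{M_k}\nabla_{x_i}f_i(P_iy^k,\xi_i^{k,l}).\tag{1}$$
The stochastic error is $\varepsilon^k=\hat F^k-\mathbf F(y^k)$.

**Assumption 4** (Sampling). At each iteration, agent $i$ draws i.i.d. copies of $\xi_i$, independently of the past. The variance of $\nabla_{x_i}f_i(x,\xi_i)$ is bounded on bounded sets of $x$.

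## 4 Batch sizes for the preconditioned forward-backward algorithms

### 4.1 Node-based and edge-based algorithms

Let $\mathbf A=\operatorname{diag}(A_i)$ and $\mathbf b=\operatorname{col}(b_i)$. Let $D=L\otimes I_m$ (node-based) or $D=V\otimes I_m$ (edge-based).

> **Algorithm 1** (pFB under partial-decision information [1]).
>
> Initialization: $Ry^0\in\Omega$, $v^0\in\operatorname{range}D$, $\lambda^0\ge0$.
>
> Iteration $k$:
> $$\begin{aligned}y^{k+1}&=\operatorname{proj}_{\{Ry\in\Omega\}}\big[y^k-\alpha\big(R^\top(\hat F^k+\mathbf A^\top\lambda^k)+c\mathcal Ly^k\big)\big],\\ v^{k+1}&=v^k+\nu D\lambda^k,\\ \lambda^{k+1}&=\big[\lambda^k+\delta\big(\mathbf A(2x^{k+1}-x^k)-\mathbf b-D^\top(2v^{k+1}-v^k)\big)\big]_+ .\end{aligned}$$

Up to the sign of $v$, the two choices of $y$ and of $D$ give the compact forms of the four algorithms in [1, Sections 7–8]. We take common step sizes and the tracking step $\gamma=\alpha c$. The variable $v$ always ranges over $\operatorname{range}D$.

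**Assumption 5** (Step sizes). We have $\delta\nu\|D\|^2\le1/8$, $c\ge\bar c$ and $0<\alpha\le1/(4c\|\mathcal L\|)$.

The threshold $\bar c$ is fixed in Section 6. It depends on the game, the graph, $\nu$ and $\delta$, but not on the batch sizes or the initial point.

### 4.2 A sufficient condition

**Theorem 1.** Let Assumptions 1–5 hold, and let $(x^k)$ be generated by Algorithm 1.

1. If $\sum_k1/M_k<\infty$, then $\operatorname{dist}(x^k,\mathcal X^*)\to0$ a.s.
2. If $F$ is $\theta$-regular and $\sum_kM_k^{-(1+\theta)/2}<\infty$, then $x^k$ converges a.s. to a v-SGNE.
3. With exact gradients, $x^k$ converges R-linearly to a v-SGNE.

*Proof.* See Section 7.1. ∎

### 4.3 Necessity and equilibrium selection

Consider the aggregative game
$$\Omega_i=[-1,1],\qquad f_i(x,\xi_i)=N\psi(\operatorname{avg}(x))+\xi_ix_i,\qquad\psi'(u)=u+\chi(u),\tag{2}$$
with $A=0$ and $b=1$. The function $\chi$ is $\frac12$-Lipschitz with $\chi(0)=0$. The $\xi_i$ are independent centered Gaussian variables, possibly degenerate.

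Here $F(x)=\psi'(\operatorname{avg}(x))\mathbf 1$. Assumptions 1 and 2 hold with $\Pi=\mathbf 1\mathbf 1^\top/N$, $q=0$, $\eta=\frac12$ and $\ell=\frac32$. The equilibrium set is $\mathcal X^*=\{x\in\Omega:\operatorname{avg}(x)=0\}$. All four algorithms apply to this game.

**Theorem 2.** Let $N\ge2$ and $\theta\in[0,1]$, and let $(M_k)$ be nondecreasing with $\sum_kM_k^{-(1+\theta)/2}=\infty$. There is a game (2) with $F\in C^1$, and with $\theta$-Hölder Jacobian if $\theta>0$, such that
$$\mathbb P(x^k\text{ converges})=0.$$
This holds for each of the four algorithms, every connected graph, every initial point, and all positive parameters with $\alpha(1+c\|\mathcal L\|)\le1$.

*Proof.* See Section 8.2. ∎

These parameters include those of Assumption 5. For $M_k\sim k^{1+a}$, convergence on the whole $\theta$-regular class therefore holds exactly when
$$a>\frac{1-\theta}{1+\theta}.$$
For Lipschitz or $C^1$ pseudogradients, partial information requires $a>1$, whereas $a>0$ suffices under full information.

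The function $\chi$ in Theorem 2 oscillates near zero, but the drift is already present with a single kink. Set $(\alpha_1,\alpha_2)=(\alpha c,\alpha/N)$ for the network algorithms and $(\alpha_1,\alpha_2)=(2\alpha c,\alpha)$ for the aggregative ones. Define
$$Q=I-\alpha_1L-\alpha_2I,\qquad\varsigma_i^2=\alpha_2^2\sum_{l\ge0}[Q^l\operatorname{Cov}(\xi)Q^l]_{ii}.\tag{3}$$
Thus $\varsigma_i^2$ is the stationary variance of agent $i$'s estimate of the average in the linear unconstrained iteration with unit batches.

**Theorem 3.** Consider (2) with $\chi(u)=\rho|u|$, under Assumptions 3–5. Let $(M_k)$ be nondecreasing, with $\sum_k1/M_k<\infty$ and $\sum_kM_k^{-1/2}=\infty$. Suppose that $\sum_i\varsigma_ix_i$ has a unique minimizer $x^\dagger$ on $\mathcal X^*$. Then, for all sufficiently small $\rho>0$, $x^k\to x^\dagger$ a.s. from every initial point.

*Proof.* See Section 8.3. ∎

## 5 A dithered algorithm

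Suppose that $\sum_k1/M_k<\infty$. Choose times $0=k_0<k_1<\cdots$ with
$$k_{j+1}-k_j\to\infty,\qquad\sum_{k\ge k_j}1/M_k\le C4^{-j}.\tag{4}$$
Such times always exist. For $M_k\sim k^{1+a}$ one can take $k_j=j-1+\lceil4^{j/a}\rceil$.

> **Algorithm 2** (Dithered pFB).
>
> Run Algorithm 1, but for $k_j\le k<k_{j+1}$ replace (1) by
> $$\hat F_i^k=\frac1{M_k}\sum_{l=1}^{M_k}\nabla_{x_i}f_i\big(P_iy^k+2^{-j}\zeta_i^{k,l},\ \xi_i^{k,l}\big),$$
> where the $\zeta_i^{k,l}$ are uniform on $[-1,1]^n$ and independent of everything else.

Each agent draws its own dither and never transmits it.

**Theorem 4.** Let Assumptions 1–5 hold and $\sum_k1/M_k<\infty$. Then the sequence $(x^k)$ generated by Algorithm 2 converges a.s. to a v-SGNE.

*Proof.* See Section 7.2. ∎

## 6 Convergence analysis: three fundamental lemmas

The argument of [1] controls the distance to every fixed solution whenever $1/M_k$ is summable. Theorem 2 rules out such an argument here. We instead bound the distance to the solution set, and then bound the motion along it.

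All results in this section are deterministic and hold for arbitrary errors $\varepsilon^k$. Fix $\ell_0=\|F(0)\|+\ell\sqrt n$. Let $\mathcal C$ be the class of maps that satisfy Assumption 2 with the given $\Pi,q,\eta,\ell$ and have norm at most $\ell_0$ at the origin. All constants are uniform over $\mathcal C$.

Write $p=(y,v)$, $\omega=(p,\lambda)$ and $Gp=\mathbf ARy-D^\top v$, and set
$$W=\operatorname{diag}(\alpha^{-1}I,\nu^{-1}I),\qquad\Phi=\begin{bmatrix}W&-G^\top\\-G&\delta^{-1}I\end{bmatrix}.$$
For any $x^*\in\mathcal X^*$, define $Z=\mathcal P\times\Lambda$ by
$$\begin{aligned}\mathcal P=\{p:\ &Ry\in\Omega,\ Gp\le\mathbf b,\ \mathcal Ly=0,\ \Pi Ry=\Pi x^*,\ \langle q,Ry\rangle\le\langle q,x^*\rangle\},\\ \Lambda=\{\lambda\ge0:\ &D\lambda=0\text{ and, for some }\mu\ge0,\\&F^*+\mathbf A^\top\lambda+B^\top\mu=0,\ \ \langle\lambda,\mathbf b\rangle+\langle\mu,\beta\rangle\le-\langle F^*,x^*\rangle\}.\end{aligned}\tag{5}$$
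The coefficient matrices of these systems do not depend on $F\in\mathcal C$, so neither do their Hoffman constants.

### 6.1 The solution set

**Lemma 1.** The set $Z$ is nonempty and uniformly bounded, and
$$\mathcal P=\{(\iota x,v):x\in\mathcal X^*,\ \mathbf Ax-D^\top v\le\mathbf b\}.$$
Every $(p^*,\lambda^*)\in Z$, with an associated $\mu^*$, satisfies
$$\langle\lambda^*,\mathbf b-Gp^*\rangle=\langle\mu^*,\beta-BRy^*\rangle=0 .$$
The sets $Z$ of two maps $F,F'\in\mathcal C$ are at Hausdorff distance at most $C\sup\|F-F'\|$.

*Proof.* The range of $D^\top$ consists of the vectors whose blocks sum to zero. Hence $Ax\le b$ if and only if $\mathbf Ax-D^\top v\le\mathbf b$ for some $v$. If $x\in\mathcal X$ and $\Pi x=\Pi x^*$, then $F(x)=F^*$ and $\langle q,x-x^*\rangle=\langle F^*,x-x^*\rangle\ge0$, with equality exactly when $x\in\mathcal X^*$. This describes $\mathcal P$.

Linear programming duality for $\min_{\mathcal X}\langle F^*,\cdot\rangle$ gives $\Lambda\ne\emptyset$. The two complementarity terms are nonnegative, and (5) makes their sum nonpositive.

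The blocks of $\mathbf b-Gp^*\ge0$ sum to $b-ARy^*$, which bounds $D^\top v^*$ and hence $v^*$. Writing $\lambda^*=\mathbf 1\otimes\lambda_0$, (5) gives $\langle\lambda_0,b-Ax^\circ\rangle\le\langle F^*,x^\circ-x^*\rangle$, which bounds $\lambda^*$.

Finally, let $\varrho=\sup\|F-F'\|$ and let $x'$ be an equilibrium for $F'$. Since $F-F'$ takes values in $\operatorname{range}\Pi$, adding the two variational inequalities gives $\|\Pi(x^*-x')\|\le\varrho/\eta$. Thus $F^*$ changes by at most $C\varrho$. So do $\langle F^*,x^*\rangle=\min_{\mathcal X}\langle F^*,\cdot\rangle$ and $\langle q,x^*\rangle=\langle F^*,x^*-\Pi x^*\rangle$. Hoffman's bound applied to (5) concludes the proof. ∎

### 6.2 Distance to the solution set

Let $r_k=\min_{\omega\in Z}\|\omega^k-\omega\|_\Phi$ and $\Delta_k=\omega^{k+1}-\omega^k$.

**Lemma 2.** If $\bar c$ is large enough, then under Assumption 5 we have $\Phi\succ0$ and
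$$r_{k+1}^2+\kappa\big(\|\Delta_k\|^2+\min\{r_{k+1}^2,1\}\big)\le r_k^2+C\|\varepsilon^k\|^2.\tag{6}$$

*Proof.* Take $\bar c\ge1$ so large that $\alpha\le\nu$, $\delta\alpha\|\mathbf A\|^2\le1/8$ and $1/(4\alpha)\ge1+\ell^2/\eta$. Then $\delta\|GW^{-1}G^\top\|\le1/4$, so $\Phi\succeq\frac12\operatorname{diag}(W,\delta^{-1}I)$.

The constants $C_0,\kappa_0$ below do not depend on $c$ or $\alpha$. We drop the index $k$ and mark the next iterate by $+$. Let $\omega^*$ be the $\Phi$-projection of $\omega$ onto $Z$, with $x^*=Ry^*$, multiplier $\mu^*$ and slack $\pi^*=\mathbf b-Gp^*$.

*Step 1: dissipation.* The two projections in Algorithm 1 yield $\mu^+,\pi^+\ge0$ with $\langle\mu^+,\beta-Bx^+\rangle=\langle\pi^+,\lambda^+\rangle=0$ and
$$W\Delta p+\big(R^\top(\mathbf F(y)+\varepsilon+B^\top\mu^+)+c\mathcal Ly,\ 0\big)+G^\top\lambda=0,\tag{7}$$
$$\mathbf b-Gp^+=\pi^++e,\qquad e:=G\Delta p-\Delta\lambda/\delta.\tag{8}$$
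Subtract the corresponding relations at $\omega^*$ and pair with $\omega^+-\omega^*$. This gives
$$\|\omega^+-\omega^*\|_\Phi^2=r_k^2-\|\Delta\|_\Phi^2-2\Gamma-2\langle\mathbf F(y)+\varepsilon-F^*,x^+-x^*\rangle-2c\langle\mathcal Ly,y^+\rangle,$$
where $\Gamma$ is a sum of four nonnegative terms:
$$\Gamma=\langle\mu^+,\beta-Bx^*\rangle+\langle\mu^*,\beta-Bx^+\rangle+\langle\pi^+,\lambda^*\rangle+\langle\pi^*,\lambda^+\rangle .$$

Since $y-\iota x\in\ker R$ and $\mathcal L_0\succ0$, we have $\|\mathbf F(y)-F(x)\|\le C_0\|y\|_{\mathcal L}$. Polarization, Assumption 2 and Young's inequality give
$$\begin{aligned}-2c\langle\mathcal Ly,y^+\rangle&\le-c\|y\|_{\mathcal L}^2-c\|y^+\|_{\mathcal L}^2+\|\Delta y\|^2/(4\alpha),\\ -2\langle F(x)-F^*,x^+-x^*\rangle&\le-\eta\|\Pi(x-x^*)\|^2+(\ell^2/\eta)\|\Delta y\|^2,\\ -2\langle\mathbf F(y)-F(x)+\varepsilon,x^+-x^*\rangle&\le c\|y\|_{\mathcal L}^2+c\|\varepsilon\|^2+(C_0/c)\|x^+-x^*\|^2.\end{aligned}$$
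With $\mathcal D=\|\Delta\|^2+\|y^+\|_{\mathcal L}^2+\|\Pi(x-x^*)\|^2+\Gamma$, we obtain
$$r_{k+1}^2\le r_k^2-\kappa_0\mathcal D+(C_0/c)\|x^+-x^*\|^2+c\|\varepsilon\|^2.\tag{9}$$

*Step 2: primal error bound.* By (5), complementarity and (8),
$$\langle F^*,x^+-x^*\rangle=\langle\lambda^*,\pi^++e\rangle+\langle\mu^*,\beta-Bx^+\rangle\le\Gamma+C_0\|\Delta\|.$$
Hence $\langle q,x^+-x^*\rangle\le\Gamma+C_0\sqrt{\mathcal D}$. The left side is also at most $C_0$, by compactness. Since $\min\{C_0,\Gamma\}\le\sqrt{C_0\Gamma}$, it is at most $C_0\sqrt{\mathcal D}$.

By (8), $\|(Gp^+-\mathbf b)_+\|\le\|e\|$. Thus $p^+$ violates each constraint defining $\mathcal P$ by at most $C_0\sqrt{\mathcal D}$. Hoffman's bound gives
$$\operatorname{dist}(p^+,\mathcal P)+\operatorname{dist}(p,\mathcal P)\le C_0\sqrt{\mathcal D}.\tag{10}$$

*Step 3: locating the projection.* Let $p'$ be the $W$-projection of $p$ onto $\mathcal P$. Since $\alpha\le\nu$, we have $\|y-y'\|\le\operatorname{dist}(p,\mathcal P)$.

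The function $\langle\lambda^*,G\,\cdot\rangle$ is constant on $\mathcal P$. Therefore $p^*$ minimizes $\|p-\cdot\|_W^2+2\langle\lambda,G\,\cdot\rangle$ on $\mathcal P$. Adding the optimality conditions of $p^*$ and $p'$ yields
$$\nu^{-1}\|p^*-p'\|^2\le\langle\lambda,G(p'-p^*)\rangle\le\langle\lambda^+,\pi^*\rangle+C_0\|\Delta\|\,\|p^*-p'\|.$$
So $\|p^*-p'\|\le C_0\sqrt{\mathcal D}$, and (10) gives $\|x^+-x^*\|\le C_0\sqrt{\mathcal D}$. For $\bar c$ large, (9) becomes
$$r_{k+1}^2\le r_k^2-\tfrac12\kappa_0\mathcal D+c\|\varepsilon\|^2.\tag{11}$$

*Step 4: dual error bound.* Let $e'=F^*+\mathbf A^\top\lambda^++B^\top\mu^+$. By (7), $\|e'\|+\|D\lambda^+\|\le C(\sqrt{\mathcal D}+\|\varepsilon\|)$. By (8) and complementarity,
$$\langle\lambda^+,\mathbf b\rangle+\langle\mu^+,\beta\rangle+\langle F^*,x^*\rangle=\langle\lambda^+,e\rangle+\langle e',x^+\rangle-\langle D\lambda^+,v^+\rangle-\langle F^*,x^+-x^*\rangle.$$
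Since $Z$ is bounded, $\|\omega^+\|\le C(1+r_{k+1})$. Hoffman's bound for $(\lambda^+,\mu^+)$, together with (10), gives
$$r_{k+1}\le C(1+r_{k+1})(\sqrt{\mathcal D}+\|\varepsilon\|).$$
Hence $\min\{r_{k+1}^2,1\}\le C(\mathcal D+\|\varepsilon\|^2)$. Combining this with (11) proves (6). ∎

### 6.3 Motion along the solution set

The disagreement $d^k=y^k-\iota x^k$ lies in $\ker R$. Applying $S$ to the $y$-update gives
$$S(y^{k+1}-y^k)=-\alpha c\,\mathcal L_0d^k,\qquad Sy^{k+1}=(I-\alpha c\mathcal L_0)Sy^k-\alpha cS\mathcal LR^\top x^k.\tag{12}$$
The second relation is a stable linear filter with input $x^k\in\Omega$, so $(y^k)$ has a deterministic bound. The first shows that any fixed linear function of $d^k$ telescopes. This is why only the nonlinear part of $F$ accumulates in the next lemma.

**Lemma 3.** Let $\bar c$ be large enough and $1\le k'<k''$. Suppose that steps $k',\dots,k''-1$ use a map $F\in\mathcal C$ that is $\theta$-regular with constant $K$. Then $\|p^l-p^k\|\le Ch$ for all $k,l\in[k',k'']$, where
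$$h=\max_{k'\le k\le k''}r_k+\max_{k'-1\le k<k''}\|\Delta_k\|+\max_{k'\le k\le l<k''}\Big\|\sum_{j=k}^{l}\varepsilon^j\Big\|+K\sum_{k=k'}^{k''-1}r_k^{1+\theta}.$$
The constant $C$ does not depend on $K$, $k'$ or $k''$.

*Proof.* Let $J_i$ be the $i$-th block row of $J$, and put $\mathbf Jd=\operatorname{col}(J_iP_id)$. The points $x^k$ and $P_iy^k=x^k+P_id^k$ are within $Cr_k$ of a common equilibrium. Therefore
$$\mathbf F(y^k)=F(x^k)+\mathbf Jd^k+\varrho^k,\qquad\|\varrho^k\|\le CKr_k^{1+\theta}.$$
By (12), equation (7) becomes
$$\mathcal M(p^{k+1}-p^k)+\big(R^\top(F(x^k)+\varrho^k+\varepsilon^k+B^\top\mu^{k+1})+c\mathcal Ly^k,\ 0\big)+G^\top\lambda^k=0,\tag{13}$$
where
$$\mathcal M=\operatorname{diag}\big(\alpha^{-1}(I-c^{-1}R^\top\mathbf J\mathcal L_0^{-1}S),\ \nu^{-1}I\big).$$
Since $\|J\|\le\ell$, for $\bar c$ large we have $\langle t,\mathcal Mt\rangle\ge\frac12\|t\|_W^2$ for all $t$.

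Let $T_0=\{(y,v):\mathcal Ly=0,\ \Pi Ry=0,\ \langle q,Ry\rangle=0\}$. The set $\mathcal P$ lies in a translate of $T_0$. Hence each difference $p^l-p^k$ is within $Ch$ of $T_0$.

List the scalar constraints in $Gp\le\mathbf b$ and $BRy\le\beta$, with normals $a_j$. Call a constraint *used* at step $k$ if its entry of $\lambda^k$ or $\mu^{k+1}$ is positive. Its slack at $p^k$ then has absolute value at most $Ch$. For $\lambda^k$ this follows from (8) at step $k-1$. For $\mu^{k+1}$ it holds because the slack at $p^{k+1}$ is zero.

We prove the claim on all subintervals of $[k',k'']$, by induction on the size of the set $\mathcal J$ of constraints used in the subinterval. Fix $j\in\mathcal J$ and a time $k$ in the subinterval. Between $k$ and the nearest step that uses $j$, fewer constraints are used. By induction, $p$ moves there by at most $Ch$. Hence the slack of $j$ has absolute value at most $Ch$ on the whole subinterval.

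It follows that every difference $z=p^l-p^k$ in the subinterval is within $Ch$ of the subspace
$$T=T_0\cap\{a_j:j\in\mathcal J\}^\perp.$$
For $\mathcal J=\emptyset$ this holds without induction. Let $t$ be the projection of $z$ onto $T$. Pair (13) with $t$ and sum from $k$ to $l-1$. The terms with $F$, $\mathcal L$, $\mu$ and $\lambda$ vanish, so $|\langle t,\mathcal Mz\rangle|\le Ch\|t\|$. Thus $\langle t,\mathcal Mt\rangle\le Ch\|t\|$, which gives $\|t\|\le Ch$ and $\|z\|\le Ch$. There are finitely many sets $\mathcal J$, so the constant is uniform. ∎

## 7 Convergence analysis for Algorithms 1 and 2

Since $(y^k)$ is deterministically bounded, the errors are martingale differences with $\mathbb E\|\varepsilon^k\|^2\le C/M_k$.

### 7.1 Convergence of Algorithm 1

*Proof of Theorem 1.* If $\sum_k1/M_k<\infty$, then $\sum_k\|\varepsilon^k\|^2<\infty$ a.s. Summing (6) gives $r_k\to0$ and $\Delta_k\to0$, which proves the first claim.

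For large $k$, (6) gives $(1+\kappa)r_{k+1}^2\le r_k^2+C\|\varepsilon^k\|^2$. By subadditivity of the power $(1+\theta)/2$,
$$r_{k+1}^{1+\theta}\le(1+\kappa)^{-1/2}r_k^{1+\theta}+C\|\varepsilon^k\|^{1+\theta}.\tag{14}$$
Jensen's inequality gives $\mathbb E\|\varepsilon^k\|^{1+\theta}\le CM_k^{-(1+\theta)/2}$. Under the second hypothesis, therefore, $\sum_kr_k^{1+\theta}<\infty$ a.s. The $L^2$-bounded martingale $\sum_k\varepsilon^k$ also converges a.s.

Hence $h\to0$ in Lemma 3 as $k'\to\infty$, uniformly in $k''$. The sequence $(x^k)$ is Cauchy, and its limit lies in $\mathcal X^*$.

If $\varepsilon^k=0$, then (6) makes $r_k$, and hence $\|\Delta_k\|$, decay geometrically. ∎

### 7.2 Convergence of Algorithm 2

*Proof of Theorem 4.* During stage $j$, that is, for $k_j\le k<k_{j+1}$, Algorithm 2 is Algorithm 1 for the map
$$F^j(x)=\mathbb EF(x+2^{-j}\zeta).$$
Its errors are again martingale differences with $\mathbb E\|\varepsilon^k\|^2\le C/M_k$. We have $F^j\in\mathcal C$ and $\sup\|F^j-F\|\le C2^{-j}$.

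Translating the density of $2^{-j}\zeta$ by $z$ changes it by at most $2^j\|z\|_1$ in $L^1$. Since $\|\nabla F\|\le\ell$ almost everywhere, $\nabla F^j$ is $C2^j$-Lipschitz. So $F^j$ is $1$-regular with constant $C2^j$.

In stage $j$, measure $r_k$ from the solution set of $F^j$. Let $\Theta_j$ and $\Theta_j'$ be the values of $r_k^2$ at $k_j$ and $k_{j+1}$, and let $E_j$ be the sum of $\|\varepsilon^k\|^2$ over the stage. By (4), $\mathbb EE_j\le C4^{-j}$. Hence $\sum_j2^jE_j<\infty$ a.s., and $\sum_j\sqrt{E_j}<\infty$ by Cauchy–Schwarz.

Lemmas 1 and 2 give
$$\sqrt{\Theta_{j+1}}\le\sqrt{\Theta_j'}+C2^{-j},\qquad\Theta_j'\le\Theta_j+CE_j,$$
so $(\Theta_j)$ is bounded. By (6), the sum of $\min\{r_{k+1}^2,1\}$ over the stage is at most $C(\Theta_j+E_j)$. Also $\Theta_j'\le r_{k+1}^2+CE_j$ for each $k$ in the stage. Averaging over $k$ yields
$$\min\{\Theta_j',1\}\le\frac{C(\Theta_j+E_j)}{k_{j+1}-k_j}+CE_j.$$
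Thus $\Theta'_j\to0$, and for large $j$,
$$\Theta_{j+1}\le\tfrac14\Theta_j+C(E_j+4^{-j}).$$
With $Y_j=\Theta_j+E_j$, it follows that $\sum_j2^jY_j<\infty$ and $\sum_j\sqrt{Y_j}<\infty$.

For large $j$, (6) bounds the stage sums of $r_k^2$ and $\|\Delta_k\|^2$ by $CY_j$. By Lemma 3, the oscillation of $x^k$ in stage $j$ is at most
$$C\big(\sqrt{Y_{j-1}}+\sqrt{Y_j}+m_j+2^jY_j\big),$$
where $m_j$ is the largest norm of a sum of consecutive errors in the stage. Doob's inequality gives $\mathbb Em_j\le C2^{-j}$.

These oscillations are a.s. summable, so $x^k$ converges. Since $\Theta_j\to0$, Lemma 1 places the limit in $\mathcal X^*$. ∎

## 8 Analysis of the drift

### 8.1 Dynamics of the estimates

Consider game (2), with $\alpha(1+c\|\mathcal L\|)\le1$ and $\sigma_k=M_k^{-1/2}$ nonincreasing. Then $\varepsilon^k=\sigma_k\gamma^k$, where the $\gamma^k$ are i.i.d. copies of $\xi$. Let $u_i=\operatorname{avg}(P_iy)$. For some $w^k\in\mathrm N_\Omega(x^{k+1})$,
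$$y^{k+1}=y^k-\alpha c\mathcal Ly^k-\alpha R^\top(u^k+z^k),\qquad z^k:=\chi(u^k)+\varepsilon^k+w^k.\tag{15}$$
For both types of state, this implies
$$u^{k+1}=Qu^k-\alpha_2z^k,\qquad\iota^\top(y^{k+1}-y^k)=-\alpha(u^k+z^k).$$
Since $\alpha_1\|L\|=\alpha c\|\mathcal L\|$, we have $0\preceq Q\preceq(1-\alpha_2)I$.

Let $P_\perp=I-\Pi$, and let $L^\dagger$ be the pseudoinverse of $L$. Solving the last two equations for $P_\perp z^k$ gives
$$P_\perp z^k=-\Xi(y^{k+1}-y^k),\qquad\Xi y:=\frac1\alpha\Big(P_\perp+\frac{\alpha_2}{\alpha_1}L^\dagger\Big)\iota^\top y-\frac1{\alpha_1}L^\dagger u.\tag{16}$$
For $x\perp\mathbf 1$, the state $\iota x$ has $u=0$, and $\iota^\top\iota x$ equals $Nx$ or $2x$. Hence $H:=\Xi\iota$ is symmetric positive definite on $\mathbf 1^\perp$.

Define the Gaussian process $U^{k+1}=QU^k-\alpha_2\gamma^k$ with $U^0=0$, and put $e^k=u^k-\sigma_kU^k$. Let $g_i$ be the absolute moment of order $1+\theta$ of $\mathcal N(0,\varsigma_i^2)$.

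**Lemma 4.** Suppose that $\sum_k\sigma_k^2<\infty$. Then, a.s., $\sigma_kU^k\to0$, and the series
$$\sum_k\varepsilon^k,\qquad\sum_k\sigma_k^{1+\theta}\big(|U^k|^{1+\theta}-g\big)$$
converge. Moreover, if $u^k\to0$, then for finite intervals $I$ with $\min I\to\infty$,
$$\sum_I\|e^k\|\le\sum_I\big(\|\chi(u^k)\|+\|w^k\|\big)+o(1).\tag{17}$$

*Proof.* All moments of $U^k$ are bounded in $k$, so $\sum_k\sigma_k^2\|U^k\|^2<\infty$ a.s. The first series is an $L^2$-bounded martingale.

For the second series we use the Poisson equation method [22]. Set
$$\phi(U)=\sum_{l\ge0}\big(\mathbb E[\,|U^l|^{1+\theta}\mid U^0=U]-g\big).$$
Coupling with a stationary copy bounds the $l$-th term by $C(1-\alpha_2)^l(1+\|U\|^2)$. Hence $|U^k|^{1+\theta}-g$ equals $\phi(U^k)-\phi(U^{k+1})$ plus a martingale difference of bounded variance. The weighted martingale converges because $\sum_k\sigma_k^2<\infty$. The weighted telescoping part converges by summation by parts, because $\sigma_k$ is nonincreasing and $\sigma_k\phi(U^{k+1})\to0$ a.s.

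Finally,
$$e^{k+1}=Qe^k-\alpha_2(\chi(u^k)+w^k)+(\sigma_k-\sigma_{k+1})U^{k+1}.$$
The last term is a.s. absolutely summable. Take norms, sum over $I$, and use $\|Q\|\le1-\alpha_2$ and $e^k\to0$ to obtain (17). ∎

### 8.2 Nonconvergence

*Proof of Theorem 2.* Take $\xi_1\sim\mathcal N(0,1)$ and $\xi_i=0$ for $i\ge2$. We show that, outside a null set, convergence $x^k\to x^\infty$ leads to a contradiction.

If $x^k\to x^\infty$, then (12) gives $y^k\to\iota x^\infty$. So $u^k\to\bar u\mathbf 1$, where $\bar u=\operatorname{avg}(x^\infty)$. By (16),
$$\sum_I\langle t,z^k\rangle\to0\quad\text{as }\min I\to\infty,\qquad\text{for every }t\perp\mathbf 1.\tag{18}$$
Also, for large $k$,
$$w_i^k\ne0\ \Longrightarrow\ x_i^\infty=\operatorname{sign}w_i^k.\tag{19}$$

*Case 1: $\sum_k\sigma_k^2=\infty$.* Take $\chi=0$. Agent 2 has no noise, so (15) gives $w_2^k\to-\bar u$. By (19), this excludes $x^\infty=\pm\mathbf 1$, so $|\bar u|<1$.

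Choose $\bar x\in\Omega$ with average $\bar u$ and $\bar x_1\ne x_1^\infty$, and let $t=\bar x-x^\infty$. By (19), $\langle t,w^k\rangle\le0$ eventually. Then (18) gives $t_1\sum_I\varepsilon_1^k\ge-o(1)$.

Take infinitely many disjoint deterministic intervals with $\sum_I\sigma_k^2\ge1$. By the second Borel–Cantelli lemma, $\sum_I\varepsilon_1^k$ is a.s. above $1$ infinitely often and below $-1$ infinitely often. This is a contradiction.

*Case 2: $\sum_k\sigma_k^2<\infty$.* We proceed in four steps.

*Step 1: construction of $\chi$.* Let $\rho_j=\rho/j$, with $\rho>0$ a small absolute constant. We choose successive disjoint finite intervals $I_1,I_2,\dots$, and set
$$l_0=1,\qquad l_j=j^{-3}\min_{I_j}\sigma_k,\qquad l_j'=j\max_{I_j}\sigma_k.$$
Start $I_j$ so late that $l_j'\le l_{j-1}/3$. End it as soon as $\rho_j\sum_{I_j}\sigma_k^{1+\theta}\ge1$, which is possible by hypothesis. Then $\rho_j\sum_{I_j}\sigma_k^{1+\theta}\to1$.

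The windows $[\ln l_j,\ln l_j']$ are at least one unit apart. So there is a smooth function $\varphi$ that equals $(-1)^j\rho_j$ on the $j$-th window, vanishes on $[0,\infty)$, and satisfies
$$|\varphi|+|\varphi'|+|\varphi''|\le C\rho_j\quad\text{on }(-\infty,\ln l_{j-1}],$$
with $C$ absolute. Define
$$\chi(u)=|u|^{1+\theta}\varphi(\ln|u|),\qquad\chi(0)=0.$$
Then $\chi\in C^1$ and $\chi'(0)=0$. Moreover, $|\chi'(u)|\le C\rho\min\{|u|,1\}^\theta$ and $|\chi''(u)|\le C|u|^{\theta-1}$ for $u\neq0$. Hence $\chi'$ is $\theta$-Hölder if $\theta>0$, and $|\chi'|\le\frac12$ for small $\rho$. The construction depends only on $\theta$ and $(M_k)$.

*Step 2: the drift alternates.* For $k\in I_j$, we have $\chi(\sigma_kU_i^k)=(-1)^j\rho_j|\sigma_kU_i^k|^{1+\theta}$ whenever $j^{-3}\le|U_i^k|\le j$. The other values of $U_i^k$ contribute an error whose expected sum over $I_j$ is at most
$$Cj^{-3}\sum_{I_j}\sigma_k^{1+\theta}\le Cj^{-2}.$$
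This is summable in $j$. With Lemma 4 we obtain, a.s.,
$$\sum_{I_j}\chi(\sigma_kU^k)=(-1)^jg+o(1),\qquad\sum_{I_j}\|\chi(\sigma_kU^k)\|=O(1).\tag{20}$$

*Step 3: $g$ is not a multiple of $\mathbf 1$.* Here $\varsigma_i^2=\alpha_2^2\sum_l[Q^l]_{i1}^2$. Let $q_0=1-\alpha_2$. We have $Q^l\succeq q_0^l\Pi$ and $Q^{2l}\preceq q_0^lQ^l$. Therefore
$$\sum_i[Q^l]_{i1}^2=[Q^{2l}]_{11}\le q_0^l[Q^l]_{11}\le N[Q^l]_{11}^2,$$
with strict inequality at $l=0$. So $\varsigma_1^2$ exceeds the mean of the $\varsigma_i^2$.

*Step 4: contradiction.* Since $\varepsilon^k\to0$, (15) gives $w^k\to-\psi'(\bar u)\mathbf 1$. As $\psi'(\bar u)$ has the sign of $\bar u$, (19) forces $\bar u=0$.

By Step 3, there is $\bar x\in\frac12\mathcal X^*$ such that $t=\bar x-x^\infty$ satisfies $\langle t,g\rangle\ne0$. We have $t\perp\mathbf 1$. By (19), $\langle t,w^k\rangle\le-\frac12\|w^k\|$ eventually.

Both $u^k$ and $\sigma_kU^k$ tend to zero, and $\chi'$ is continuous with $\chi'(0)=0$. Hence
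$$\|\chi(u^k)-\chi(\sigma_kU^k)\|\le\vartheta_j\|e^k\|\quad\text{on }I_j,$$
where $\vartheta_j\le\frac12$ and $\vartheta_j\to0$. By (17) and (20), $\sum_{I_j}\|e^k\|\le O(1)+2\sum_{I_j}\|w^k\|$. Consequently,
$$\sum_{I_j}\langle t,z^k\rangle\le(-1)^j\langle t,g\rangle+o(1)+\Big(2\|t\|\vartheta_j-\frac12\Big)\sum_{I_j}\|w^k\|.$$
The last term is eventually nonpositive, and the left side tends to zero by (18). Thus $(-1)^j\langle t,g\rangle\ge0$ for both parities of $j$. This contradicts $\langle t,g\rangle\neq0$. ∎

### 8.3 Equilibrium selection

*Proof of Theorem 3.* Take $\theta=0$, so that $g=\sqrt{2/\pi}\,\varsigma$. Constants below do not depend on $\rho\le\frac12$ or on the small number $\tau>0$. Split time into consecutive intervals $I$ with $\sum_I\sigma_k\to\tau$. All $o(1)$ terms refer to these intervals and hold a.s.

Lemma 4 gives $\sum_I\sigma_k|U^k|\to\tau g$. Since $\alpha_2\gamma^k=QU^k-U^{k+1}$, it follows that $\sum_I\|\varepsilon^k\|\le C\tau+o(1)$. By Section 7.1, $r_k\to0$, and (14) gives $\sum_Ir_k\le C\tau+o(1)$.

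The map $F$ is $0$-regular with $J=\Pi$ and $K=\rho$. By Lemma 3, the oscillation of $x^k$ over $I$ is at most $C\rho\tau+o(1)$. Since $\|u^k\|\le Cr_k$, the same bound holds for $\sum_I\|\chi(u^k)\|$.

Let $x$ and $x'$ be the projections onto $\mathcal X^*$ of the iterates before and after the steps in $I$. By (16),
$$H(x'-x)=-P_\perp\sum_I\big(\chi(u^k)+w^k\big)+o(1).\tag{21}$$
If $w_i^k\ne0$, then $x_i^{k+1}=\operatorname{sign}w_i^k$. For small $\tau$ and late $I$, the oscillation bound thus gives $\langle x,w^k\rangle\ge\frac12\|w^k\|$. Pairing (21) with $x$ yields $\sum_I\|w^k\|\le C\rho\tau+o(1)$. By (17), the same bound holds for $\sum_I\|e^k\|$. Hence
$$\sum_I\chi(u^k)=\rho\tau g+O(\rho^2\tau)+o(1).$$

Since $w^k\in\mathrm N_\Omega(x^{k+1})$,
$$\sum_I\langle x-x^\dagger,w^k\rangle\ge\sum_I\langle x-x^{k+1},w^k\rangle\ge-C\rho^2\tau^2-o(1).$$
The point $x^\dagger$ is the unique minimizer of a linear function on a polytope, so $\langle g,x-x^\dagger\rangle\ge\kappa\|x-x^\dagger\|$. Substituting these estimates in (21) gives
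$$\|x'-x^\dagger\|_H^2\le\|x-x^\dagger\|_H^2-\rho\tau(2\kappa-C\rho)\|x-x^\dagger\|+C\rho^2\tau^2+o(1).$$

Take $\rho$ with $C\rho\le\kappa$. On late intervals, the squared distance drops by a fixed amount whenever $\|x-x^\dagger\|$ exceeds a constant multiple of $\tau$. Each interval moves the iterate by at most $C\tau$. Hence $\limsup_k\|x^k-x^\dagger\|\le C\tau$ a.s. Let $\tau\to0$ along a sequence. ∎

## 9 Illustrative example

Place four identical agents on a path with unit weights. Let them play game (2) with $\chi(u)=\rho|u|$ and standard Gaussian noise. They share a total target, and overshooting it costs slightly more than undershooting it.

Here $\varsigma_i^2=\alpha_2^2[(I-Q^2)^{-1}]_{ii}$. Let $q_1>q_3\ge0$ be the eigenvalues of $Q$ associated with the Laplacian eigenvalues $2-\sqrt2$ and $2+\sqrt2$. The cosine eigenvectors of the path give $\varsigma_1=\varsigma_4$, $\varsigma_2=\varsigma_3$ and
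$$\varsigma_1^2-\varsigma_2^2=\frac{\alpha_2^2}{2\sqrt2}\Big(\frac1{1-q_1^2}-\frac1{1-q_3^2}\Big)>0.$$
Therefore $x^\dagger=(-1,1,1,-1)$.

Let $M_k=\lceil M_0(k+1)^{1+a}\rceil$ with $0<a\le1$, a schedule allowed in [1]. For small $\rho$, Theorem 3 shows that the two inner agents a.s. end at their upper bounds and the two outer agents at their lower bounds. This happens however large $M_0$ is, even if all agents start at the equilibrium $x=0$ with exact estimates.

## 10 Conclusion

With multiple equilibria, partial-decision information raises the critical batch growth of the pFB algorithms from $k$ to $k^{2/(1+\theta)}$. At or below this threshold, sampling noise can prevent convergence or let the graph select the equilibrium. Local dithering restores convergence under $\sum_k1/M_k<\infty$.

The positive results require polyhedral constraints and Assumption 2, and the gain threshold $\bar c$ involves Hoffman constants. We make no claim for general cocoercive games.
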